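\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Finite Sample Analysis of LSTD\\ with Random Projections and Eligibility Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LSTD($\lambda$)-RP evaluates a policy by running least-squares temporal difference learning with eligibility traces on randomly projected features. Li, Xia and Zhang bounded its estimation, approximation and total errors. We give a short, self-contained proof of their bounds. One summation by parts moves the eligibility trace into a martingale, and one moment estimate handles the trajectory and the projection together. The proof needs no truncation of the trace, no Johnson--Lindenstrauss lemma and no bound on the singular values of a Gaussian matrix. The resulting inequalities imply the original ones with their explicit constants. Moreover, the estimation error bound has no remainder term and does not depend on $\lambda$.
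\end{abstract}

\section{Introduction}

Policy evaluation is the task of estimating the discounted reward that a fixed policy collects from each state of a Markov Decision Process (MDP) \cite{SB}. With linear function approximation, a standard method is Least-Squares Temporal Difference learning (LSTD) \cite{BB}, or its version with eligibility traces, LSTD($\lambda$) \cite{Boyan}. Both become costly, in time and in samples, when the number $D$ of features is large.

Ghavamzadeh et al.\ \cite{GLMM} therefore ran LSTD on $d\ll D$ random combinations of the features, following the compressed regression of Maillard and Munos \cite{MM}. Tagorti and Scherrer \cite{TS} proved a finite sample bound for LSTD($\lambda$) with fixed features. Li, Xia and Zhang \cite{LXZ} combined projections and traces in the algorithm LSTD($\lambda$)-RP. Their main result bounds its total error by the sum of an estimation term and an approximation term.

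Their proof, the only one we know of, has two layers. The first is the theorem of \cite{TS}, which truncates the trace, shows that sliding windows of the chain are mixing, applies a blocking argument to the windows, and estimates the biases left over. The second layer transfers that theorem to a random space, using the Johnson--Lindenstrauss lemma and a lower bound on the smallest eigenvalue of the projected Gram matrix. The approximation error is then bounded at the sampled states and carried over to the stationary law by another blocking argument.

In this paper we replace both layers by direct calculations. Our contribution has two parts.

\emph{Proof}: An exact identity (Lemma~\ref{lem:trace}) writes a trace-weighted sum of temporal differences as a martingale, plus a sum of functions of a single state, plus one boundary term. Windows, truncation and bias therefore never arise. The output of the algorithm depends only on the row space of the projection, so for the estimation error we only need the moments of a beta distribution. We take moments over the projection and the trajectory jointly, and never condition on a good event. The approximation error is a short Gaussian computation in which the trajectory plays no part.

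\emph{Bounds}: We recover Theorems 3--5 and Corollary 6 of \cite{LXZ}, under the same numbers and in a somewhat stronger form.
\begin{enumerate}[1)]
\item The estimation error bound loses its remainder term, its dependence on $\lambda$, and the required gap between $d$ and $D$.
\item The approximation error bound loses its dependence on the sample size and on mixing.
\end{enumerate}

Several of the ideas are borrowed. Reducing the estimation error to a matrix deviation and a residual, with a union bound over sample sizes, follows \cite{TS}. Lemma~\ref{lem:trace} combines the classical equivalence of the forward and backward views of traces \cite{SB} with Gordin's martingale decomposition \cite{Gordin}; see \cite{KVR} for a recent use of the latter with vector-valued functions of a Markov chain. The closest idea in policy evaluation is due to Duan and Wainwright \cite{DW}, who split the noise of multi-step kernel LSTD into a martingale part and a Bellman residual part, for a fixed function space. In compressed regression, Kab\'an \cite{Kaban} removed the sample size from the approximation error by a direct expectation calculation. Theorem~\ref{thm:app} rests on a tail bound in the same spirit.

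\section{Background}

This section fixes the notation, which largely follows \cite{LXZ}. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random vector or matrix $Y$, let $\|Y\|_p=(\E|Y|^p)^{1/p}$.

\subsection{Value Functions}

A fixed policy turns the MDP into a Markov chain $(X_t)_{t\ge1}$ on a finite set $\X$, with transition matrix $P$ and stationary law $\mu$. The reward $r:\X\to\R$ is bounded in absolute value by $R_{\max}>0$, the discount factor is $\gamma\in(0,1)$, and $V_{\max}=R_{\max}/(1-\gamma)$. The value function $V$ is the fixed point of $Tf=r+\gamma Pf$. Let $D_\mu=\mathrm{diag}(\mu)$ and $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$. By Jensen's inequality and stationarity, $\|Pf\|_\mu\le\|f\|_\mu$.

\subsection{LSTD(\texorpdfstring{$\lambda$}{lambda})}

For $\lambda\in[0,1]$ put
\[
q=\lambda\gamma,\qquad c=\frac{1-\gamma}{1-q},\qquad M=(\gamma-q)(\Id-qP)^{-1}P .
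\]
LSTD($\lambda$) is built on the operator $T^\lambda=(1-\lambda)\sum_{i\ge0}\lambda^iT^{i+1}$. Its closed form, which also covers $\lambda=1$, is
\begin{equation}\label{eq:T}
T^\lambda f=(\Id-qP)^{-1}r+Mf=f+(\Id-qP)^{-1}(r+\gamma Pf-f).
\end{equation}
In particular $T^\lambda V=V$. In any seminorm for which $P$ is non-expansive, summing the geometric series gives
\begin{equation}\label{eq:contr}
\|Mf\|\le(1-c)\|f\|,\qquad \|T^\lambda f\|\le c\,\frac{\|r\|}{1-\gamma}+(1-c)\|f\|.
\end{equation}
These relations also hold for vector-valued $f$ and $r$, with $P$ acting on each coordinate.

\subsection{Random Projections}

The feature map $\phi:\X\to[-L,L]^D$ has matrix $\Phi$, with rows $\phi(x)^T$ and column space $\F$. For $f=\Phi\alpha$, let $m(f)=|\alpha|\max_x|\phi(x)|$. Let $d<D$, and let $H\in\R^{d\times D}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, independent of the chain. The projected features $\psi=H\phi$ have matrix $\Psi=\Phi H^T$ and span a space $\G\subset\F$. The $\mu$-orthogonal projections onto these spaces are $\Pi_\F$ and $\Pi_\G$.

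\section{Algorithm}

We now recall the target and the output of LSTD($\lambda$)-RP, and state one deterministic lemma about each.

\subsection{Bellman Equation with Random Projections}

\begin{assumption}\label{as:feat}
The features are linearly independent in $L^2(\mu)$: the smallest eigenvalue $\nu_F$ of $\Phi^TD_\mu\Phi$ is positive.
\end{assumption}

Note that $\nu_F\le\|\phi_1\|_\mu^2\le L^2$. Almost surely $H$ has rank $d$, and then $G=\Psi^TD_\mu\Psi$ is positive definite. The target of the algorithm is $v=\Psi\theta$, where
\begin{equation}\label{eq:Ab}
A\theta=b,\qquad A=\Psi^TD_\mu(\Id-\gamma P)(\Id-qP)^{-1}\Psi,\qquad b=\Psi^TD_\mu(\Id-qP)^{-1}r .
\end{equation}
By \eqref{eq:T}, this system says that $v=\Pi_\G T^\lambda v$. The next lemma is classical \cite{TVR}, and its proof is recalled in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{as:feat} hold and let $H$ have rank $d$. Then $u^TAu\ge c\|\Psi u\|_\mu^2$ for all $u\in\R^d$, so $v$ is well defined. Moreover, $\|v\|_\mu\le V_{\max}$ and $\|V-v\|_\mu\le c^{-1}\|V-\Pi_\G V\|_\mu$.
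\end{lemma}

\subsection{LSTD(\texorpdfstring{$\lambda$}{lambda})-RP Algorithm}

Throughout, $n\ge2$ and $N=n-1$. From $X_1,\dots,X_n$ the algorithm computes the traces $z_0=0$, $z_i=qz_{i-1}+\psi(X_i)$, and
\begin{equation}\label{eq:hat}
\hat A=\frac1N\sum_{i=1}^Nz_i\big(\psi(X_i)-\gamma\psi(X_{i+1})\big)^T,\qquad \hat b=\frac1N\sum_{i=1}^Nz_i\,r(X_i).
\end{equation}
It returns $\hat v=\Psi\hat\theta$ with $\hat\theta=\hat A^{-1}\hat b$. In \cite{LXZ}, $v$ and $\hat v$ are called $V_{\text{LSTD}(\lambda)\text{-RP}}$ and $\hat V_{\text{LSTD}(\lambda)\text{-RP}}$.

The following identity is the center of our analysis. It is proved in Appendix~\ref{app:trace}.

\begin{lemma}\label{lem:trace}
Let $f,\rho:\X\to\R^k$. Form $T^\lambda$ with the reward $\rho$ in place of $r$, and put $g=T^\lambda f-f$ and $w=(1-\lambda)f+\lambda T^\lambda f$. Then, along every trajectory,
\begin{equation}\label{eq:trace}
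\begin{aligned}
&\sum_{i=1}^Nz_i\big(\rho(X_i)+\gamma f(X_{i+1})-f(X_i)\big)^T\\
&\qquad=\sum_{i=1}^N\psi(X_i)g(X_i)^T+\gamma\sum_{i=1}^Nz_i\big(w(X_{i+1})-Pw(X_i)\big)^T-q\,z_Ng(X_{N+1})^T .
\end{aligned}
\end{equation}
\end{lemma}

On the right-hand side, the first sum contains no trace. The second sum is a martingale, so it can be bounded without any mixing.

\section{Theoretical Analysis}

We treat in turn the invertibility of $\hat A$, the estimation error $\|\hat v-v\|_\mu$, the approximation error $\|V-v\|_\mu$ and the total error $\|V-\hat v\|_\mu$. The sampling assumption is that of \cite{LXZ}.

\begin{assumption}\label{as:mix}
$X_1\sim\mu$, and the $\beta$-mixing coefficients of the chain satisfy $\beta(\tau)\le\beta_0\exp(-\beta_1\tau^\kappa)$ for some $\beta_0,\beta_1,\kappa>0$ and all $\tau\ge1$.
\end{assumption}

For a stationary Markov chain, $\beta(\tau)=\sum_x\mu(x)\|P^\tau(x,\cdot)-\mu\|_{\mathrm{TV}}$. We keep the following functions from \cite{LXZ}:
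\begin{gather*}
\Lambda(n,\delta)=\log(8n^2/\delta)+\log\max\{4e^2,n\beta_0\},\qquad
I(n,\delta)=32\Lambda(n,\delta)\max\{\Lambda(n,\delta)/\beta_1,1\}^{1/\kappa},\\
\xi(n,d,\delta)=1+\sqrt{(8/d)\log(n/\delta)} .
\end{gather*}
For a given $\delta\in(0,1)$, both the required sample size and the estimation error are governed by
\begin{equation}\label{eq:eps}
\varepsilon_n=\frac{4dL^2\,\xi(n,d,\delta/4)}{(1-\gamma)\nu_F}\sqrt{\frac{I(N,\delta/2)}{N}} .
\end{equation}
Two further quantities from \cite{LXZ} are needed only for comparison. One is $m_n^\lambda=\lceil\log N/\log(1/q)\rceil\ge0$, with $m_n^0=0$. The other is $\eta(d,D,\delta)=(1-\sqrt{d/D}-\sqrt{2\log(2/\delta)/D})^2$, which lies in $(0,1)$ under the conditions that \cite{LXZ} places on $D$.

\subsection{Uniqueness of the Sample-Based Solution}

In \cite{LXZ}, $n_0(\delta)$ is the sample size from which on
\begin{equation}\label{eq:n0}
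\frac{2dL^2}{(1-\gamma)\nu_F\,\eta(d,D,\delta/2)}\bigg[\frac{2\xi}{\sqrt N}\sqrt{(1+m_n^\lambda)I(N,\delta/2)}+\frac{2\xi m_n^\lambda}{N}+\frac1{(1-q)N}\bigg]<1,
\end{equation}
where $\xi=\xi(n,d,\delta/4)$. The left-hand side is at least $\varepsilon_n$. Hence $n\ge n_0(\delta)$ implies $\varepsilon_n\le1$, and we work under this weaker condition. The next two theorems are proved in Appendix~\ref{app:est}.

\begin{theorem}\label{thm:inv}
Let Assumptions~\ref{as:feat} and~\ref{as:mix} hold, and let $\delta\in(0,1)$ and $\lambda\in[0,1]$. With probability at least $1-\delta/2$ over the trajectory and the projection, $\hat A$ is invertible for all $n$ with $\varepsilon_n\le1$.
\end{theorem}

\noindent\emph{Remark 1:} We read $n_0(\delta)$ as in \cite[Theorem 1]{TS}, so that \eqref{eq:n0} holds for every $n\ge n_0(\delta)$. This is also how the proof in \cite{LXZ} uses it. The wording of \cite{LXZ} could instead mean the first $n$ at which \eqref{eq:n0} holds. Appendix~\ref{app:first}, which is not needed otherwise, covers that reading too.

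\subsection{Estimation Error Bound}

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{as:feat} and~\ref{as:mix} hold, and let $\delta\in(0,1)$ and $\lambda\in[0,1]$. With probability at least $1-\delta/2$ over the trajectory and the projection, for all $n$ with $\varepsilon_n\le1$ and $d\ge15\log(4n/\delta)$, the matrix $\hat A$ is invertible and
\[
\|\hat v-v\|_\mu\le V_{\max}\,\varepsilon_n .
\]
\end{theorem}

The bound in \cite[Theorem 4]{LXZ} is obtained from this one by three weakenings: multiplying by $\sqrt{1+m_n^\lambda}/\eta(d,D,\delta/2)$, replacing $I(N,\delta/2)$ by $I(N,\delta/4)$, and adding a remainder $h(n,d,\delta)=\tilde O(\frac dn\log\frac1\delta)$.

\subsection{Approximation Error Bound}

The approximation error is a function of $H$ alone. Appendix~\ref{app:app} bounds it by exhibiting one element of $\G$ close to $\Pi_\F V$.

\begin{theorem}\label{thm:app}
Let Assumption~\ref{as:feat} hold, and let $\delta\in(0,1)$ and $\lambda\in[0,1]$. With probability at least $1-\delta$ over the projection,
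\[
\|V-v\|_\mu\le\frac{1-\lambda\gamma}{1-\gamma}\Big[\|V-\Pi_\F V\|_\mu+\sqrt{(4/d)\log(2/\delta)}\;m(\Pi_\F V)\Big].
\]
\end{theorem}

This implies \cite[Theorem 5]{LXZ}, where the coefficient of $m(\Pi_\F V)$ is at least $\sqrt{(8/d)\log(8n/\delta)}$.

\subsection{Total Error Bound}

Adding the bound of Theorem~\ref{thm:est} to that of Theorem~\ref{thm:app} at level $\delta/2$ gives the main result.

\begin{corollary}\label{cor:total}
Let Assumptions~\ref{as:feat} and~\ref{as:mix} hold, and let $\delta\in(0,1)$ and $\lambda\in[0,1]$. With probability at least $1-\delta$ over the trajectory and the projection, for all $n$ with $\varepsilon_n\le1$ and $d\ge15\log(4n/\delta)$,
\begin{equation}\label{eq:total}
\begin{aligned}
\|V-\hat v\|_\mu\le{}&\frac{4V_{\max}dL^2\,\xi(n,d,\delta/4)}{\sqrt{n-1}\,(1-\gamma)\nu_F}\sqrt{I(n-1,\delta/2)}\\
&+\frac{1-\lambda\gamma}{1-\gamma}\Big[\|V-\Pi_\F V\|_\mu+\sqrt{(4/d)\log(4/\delta)}\;m(\Pi_\F V)\Big].
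\end{aligned}
\end{equation}
\end{corollary}

For comparison, \cite[Corollary 6]{LXZ} assumes $n\ge n_0(\delta)$, $d\ge15\log(16n/\delta)$ and $D>d+2\sqrt{2d\log(8/\delta)}+2\log(8/\delta)$. With the same probability, it bounds the total error by
\begin{align*}
&\frac{4V_{\max}dL^2\,\xi(n,d,\delta/8)}{\sqrt{n-1}\,(1-\gamma)\nu_F\,\eta(d,D,\delta/4)}\sqrt{(m_n^\lambda+1)I(n-1,\delta/8)}+h(n,d,\delta)\\
&\quad+\frac{1-\lambda\gamma}{1-\gamma}\Big[\|V-\Pi_\F V\|_\mu+\sqrt{(8/d)\log(16n/\delta)}\Big(1+2\sqrt{\Upsilon(n,\delta/4)/n}\Big)m(\Pi_\F V)\Big],
\end{align*}
where $\Upsilon(n,\delta)=\beta_1^{-1/\kappa}(\log\frac{4+n\beta_0}{\delta})^{1+1/\kappa}$. We note two consequences.
\begin{enumerate}[1)]
\item These hypotheses imply ours. Since $\xi$ and $I$ decrease in $\delta$, each term of \eqref{eq:total} is at most its counterpart above. The original statement therefore follows, with $h=0$.
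\item The first term of \eqref{eq:total} is the same for every $\lambda$. Thus the factor $m_n^\lambda$, which suggests a trade-off in $\lambda$ in \cite{LXZ}, is not needed in a bound of this form. The actual estimation error may still depend on $\lambda$.
\end{enumerate}

\section{Conclusion and Future Work}

We derived the finite sample guarantees of LSTD($\lambda$)-RP from one identity, one moment estimate and one Gaussian tail bound. Two questions remain: (1) whether a variance-sensitive estimate of the terms in Lemma~\ref{lem:trace} improves the dependence on $d$ and shows the true effect of $\lambda$; (2) whether an equally short argument exists for projections that are not rotation invariant.

\section*{Appendix}
\appendix

\section{Preparations}

We use three standard facts, and include their proofs. The first is a martingale moment inequality \cite{Pinelis,Rio}.

\begin{fact}\label{f:mart}
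If $p\ge2$ and $Z_1,\dots,Z_k$ are bounded martingale differences in a Euclidean space, then $\|\sum_iZ_i\|_p^2\le(p-1)\sum_i\|Z_i\|_p^2$.
\end{fact}

\begin{proof}
By induction it suffices to show $\|S+Z\|_p^2\le\|S\|_p^2+(p-1)\|Z\|_p^2$ when $\E[Z\mid S]=0$ and $\|S\|_p>0$. The function $a(t)=\E|S+tZ|^p$ is convex with $a'(0)=0$, hence positive. By H\"older's inequality,
\[
a''\le p(p-1)\,\E\big[|S+tZ|^{p-2}|Z|^2\big]\le p(p-1)\,a^{1-2/p}\|Z\|_p^2 .
\]
Since $2/p\le1$, we get $(a^{2/p})''\le\frac2pa^{2/p-1}a''\le2(p-1)\|Z\|_p^2$. Now integrate twice from $0$ to $1$.
\end{proof}

The second is Berbee's coupling \cite{Berbee}, in the easy case of a Markov chain.

\begin{fact}\label{f:couple}
Let $X_1\sim\mu$ and let $\tau\ge1$ be an integer. There are states $X_i^*$, with $(X_i,X_i^*)_{i\ge1}$ independent of $H$, such that $\PP\{X_i^*\ne X_i\}\le\beta(\tau)$ and the $X_i^*$ are i.i.d.\ with law $\mu$ along each residue class modulo $\tau$.
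\end{fact}

\begin{proof}
For each $x$, fix a maximal coupling of $P^\tau(x,\cdot)$ and $\mu$. Put $X_i^*=X_i$ for $i\le\tau$. For $i>\tau$, take the coupling attached to $x=X_{i-\tau}$, and use fresh randomness to draw $X_i^*$ from the law of its second coordinate given that the first is $X_i$. By the Markov property, $(X_i,X_i^*)$ follows this coupling conditionally on $(X_t,X_t^*)_{t\le i-\tau}$. So $X_i^*$ has conditional law $\mu$, and $\PP\{X_i^*\ne X_i\}=\beta(\tau)$.
\end{proof}

The third uses the beta law of the squared length of a random orthogonal projection, as in \cite{FM}.

\begin{fact}\label{f:lev}
Let Assumption~\ref{as:feat} hold. For any $H$ of rank $d$, let $Q$ be the Euclidean projection onto its row space. Then $|G^{-1/2}H\phi(x)|^2\le|Q\phi(x)|^2/\nu_F$ for every $x$. For Gaussian $H$ and every integer $p\ge1$,
\[
\|G^{-1/2}H\phi(x)\|_{2p}^2\le(d+p-1)L^2/\nu_F .
\]
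\end{fact}

\begin{proof}
We have $G\succeq\nu_FHH^T$, so $H^TG^{-1}H\preceq H^T(HH^T)^{-1}H/\nu_F=Q/\nu_F$. This is the first claim. For Gaussian $H$ and a unit vector $u$, rotation invariance shows that $|Qu|$ is distributed as the length of the first $d$ coordinates of a uniform unit vector in $\R^D$. The length and direction of a standard Gaussian vector are independent, so
\[
\E|Qu|^{2p}=\frac{\E(\chi^2_d)^p}{\E(\chi^2_D)^p}=\prod_{j=0}^{p-1}\frac{d+2j}{D+2j}\le\Big(\frac{d+p-1}{D}\Big)^p
\]
by the AM--GM inequality. Finally, $|\phi(x)|^2\le DL^2$.
\end{proof}

\section{Proof of Lemma 1}\label{app:basic}

\begin{proof}
We have $A=\Psi^TD_\mu(\Id-M)\Psi$. For $f=\Psi u$, \eqref{eq:contr} gives $u^TAu=\|f\|_\mu^2-f^TD_\mu Mf\ge c\|f\|_\mu^2$. Since $v=\Pi_\G T^\lambda v$ and $V=T^\lambda V$, it also gives
\[
\|v\|_\mu\le cV_{\max}+(1-c)\|v\|_\mu,\qquad
\|V-v\|_\mu\le\|V-\Pi_\G V\|_\mu+(1-c)\|V-v\|_\mu .
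\]
Rearranging yields the other two claims.
\end{proof}

\section{Proof of Lemma 2}\label{app:trace}

\begin{proof}
By \eqref{eq:T}, $g-qPg=\rho+\gamma Pf-f$. Since $\gamma w=\gamma f+qg$, this reads $\rho-f=g-\gamma Pw$. Hence
\[
\rho(X_i)+\gamma f(X_{i+1})-f(X_i)=g(X_i)-qg(X_{i+1})+\gamma\big(w(X_{i+1})-Pw(X_i)\big).
\]
Transpose, multiply on the left by $z_i$, and sum over $i$. For $i\le N$, the coefficient of $g(X_i)^T$ is $z_i-qz_{i-1}=\psi(X_i)$.
\end{proof}

\section{Proof of Theorems 3 and 4}\label{app:est}

We prove Theorem~\ref{thm:est} in three steps: a moment bound, a choice of parameters, and a comparison of two linear systems. Theorem~\ref{thm:inv} then comes from the same calculation.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
By \eqref{eq:Ab} and \eqref{eq:hat}, replacing $\psi$ by $G^{-1/2}\psi$ changes neither $v$, nor $\hat v$, nor the invertibility of $\hat A$. We make this replacement. The coordinates of $\psi$ are then $\mu$-orthonormal, so $\|\Psi u\|_\mu=|u|$. By the first claim of Fact~\ref{f:lev}, they are also bounded uniformly in $H$.

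\medskip
\noindent\emph{\textbf{Step 1:} One moment bound for $A-\hat A$ and $\hat b-\hat A\theta$.}

Fix integers $p\ge2$ and $\tau\ge1$, and put $s=\sqrt{(d+p-1)L^2/\nu_F}\ge1$. For a function $f$ on $\X$ that depends on $H$, let $\|f\|_*=\max_x\|f(x)\|_{2p}$. By Minkowski's inequality, $P$ is non-expansive in this norm. Also, $\|f(X)\|_{2p}\le\|f\|_*$ for every random state $X$ independent of $H$. Fact~\ref{f:lev} gives $\|\psi\|_*\le s$, and hence $\|z_i\|_{2p}\le s/(1-q)$.

We apply Lemma~\ref{lem:trace} to each of the two pairs
\[
(f,\rho)=(\psi,0)\qquad\text{and}\qquad(f,\rho)=(v,r)/V_{\max}.
\]
Lemma~\ref{lem:basic} gives $|\theta|\le V_{\max}$, so $|v(x)|\le V_{\max}|\psi(x)|$. Both pairs therefore satisfy $\|f\|_*\le s$ and $\|\rho\|_*\le(1-\gamma)s$. Then \eqref{eq:contr} gives $\|T^\lambda f\|_*\le s$, so $\|w\|_*\le s$ and $\|g\|_*\le2s$.

Let $R=\sum_x\mu(x)\psi(x)g(x)^T$ and $Y(x)=\psi(x)g(x)^T-R$. Bessel's inequality gives $|R|^2\le\sum_x\mu(x)|g(x)|^2$, so $\|R\|_{2p}\le2s$. By Cauchy--Schwarz, $\|Y(x)\|_p\le2s(s+1)$ for every $x$.

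By \eqref{eq:T} and \eqref{eq:Ab}, $R=-A$ for the first pair and $R=(b-A\theta)/V_{\max}=0$ for the second. Thus \eqref{eq:trace} shows that
\[
\Delta=\frac1N\bigg[\sum_{i=1}^NY(X_i)+\gamma\sum_{i=1}^Nz_i\big(w(X_{i+1})-Pw(X_i)\big)^T-q\,z_Ng(X_{N+1})^T\bigg]
\]
equals $A-\hat A$ for the first pair and $(\hat b-\hat A\theta)/V_{\max}$ for the second.

Define $\Delta^*$ by replacing each $Y(X_i)$ with $Y(X_i^*)$, where the $X_i^*$ come from Fact~\ref{f:couple}. Given $H$, the $Y(X_i^*)$ are independent and centered along each residue class. If the classes have sizes $N_1,\dots,N_\tau$, then $\sum_j\sqrt{N_j}\le\sqrt{\tau N}$. Apply Fact~\ref{f:mart} to each class. Apply it also to the second sum, whose terms are martingale differences for the filtration $\sigma(H,X_1,\dots,X_{i+1})$. Bounding products by Cauchy--Schwarz, we obtain
\[
N\|\Delta^*\|_p\le2s(s+1)\sqrt{(p-1)\tau N}+\frac{2s^2}{1-q}\sqrt{(p-1)N}+\frac{2qs^2}{1-q}.
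\]
The last term is at most $q/(1-q)$ times the first. Therefore
\begin{equation}\label{eq:moment}
\|\Delta^*\|_p\le\frac{2s(s+1)}{1-q}\,(1+\sqrt\tau)\sqrt{\frac{p-1}N}.
\end{equation}

\noindent\emph{\textbf{Step 2:} Choose $p$ and $\tau$.}

Write $\delta_n=\delta/(16N^2)$, $\Lambda=\Lambda(N,\delta/2)$ and $\ell=\log(4n/\delta)$, and take
\[
p=\lceil2\log(1/\delta_n)\rceil,\qquad \tau=\lceil(\Lambda/\beta_1)^{1/\kappa}\rceil .
\]
Then $p-1\le2\Lambda$ and $\tau\le2\max\{\Lambda/\beta_1,1\}^{1/\kappa}$, so
\begin{equation}\label{eq:tau}
(1+\sqrt\tau)\sqrt{p-1}\le\tfrac14(1+\sqrt2)\sqrt{I(N,\delta/2)} .
\end{equation}
Also $p-1\le4\ell$. Since $d\ge15\ell$ and $\ell\ge1$, both $4\ell$ and $\sqrt{d+4\ell}$ are at most $\sqrt{2d\ell}$. Using $L^2/\nu_F\ge1$, we get
\begin{equation}\label{eq:s}
s(s+1)\le\big(d+4\ell+\sqrt{d+4\ell}\big)L^2/\nu_F\le dL^2\,\xi(n,d,\delta/4)/\nu_F .
\end{equation}
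As $\sqrt e\,(1+\sqrt2)/8<0.498$, \eqref{eq:moment}--\eqref{eq:s} give $\sqrt e\,\|\Delta^*\|_p\le0.498\,c\,\varepsilon_n$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\PP\{|\Delta^*|>0.498\,c\,\varepsilon_n\}\le e^{-p/2}\le\delta_n .
\end{equation}
Moreover, $\Delta=\Delta^*$ for both pairs outside an event of probability at most $N\beta(\tau)\le N\beta_0e^{-\Lambda}\le\delta_n$. Since $\sum_{n\ge2}3\delta_n<\delta/3$, with probability at least $1-\delta/3$ we have
\begin{equation}\label{eq:good}
|A-\hat A|\le c\,\varepsilon_n/2,\qquad|\hat b-\hat A\theta|\le c\,\varepsilon_nV_{\max}/2
\end{equation}
for all $n$ with $d\ge15\log(4n/\delta)$.

\medskip
\noindent\emph{\textbf{Step 3:} Compare the two linear systems.}

If $\varepsilon_n\le1$, then Lemma~\ref{lem:basic} and \eqref{eq:good} give $|\hat Au|\ge c|u|/2$ for all $u$. So $\hat A$ is invertible, and
\[
\|\hat v-v\|_\mu=|\hat\theta-\theta|\le(2/c)\,|\hat b-\hat A\theta|\le V_{\max}\,\varepsilon_n .\qedhere
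\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We must remove the condition $d\ge15\ell$, which was used only in \eqref{eq:s}. Run the proof above with the fixed matrix $H_0=[\Id_d\ \ 0]$ in place of $H$. The first claim of Fact~\ref{f:lev} now allows $s=\sqrt{dL^2/\nu_F}$, and then $s(s+1)\le dL^2\xi(n,d,\delta/4)/\nu_F$ for every $n$. So, with probability at least $1-\delta/2$ over the trajectory, the matrix $\hat A$ built from $H_0$ is invertible whenever $\varepsilon_n\le1$.

Fix such a trajectory and such an $n$. In the original basis $\psi=H\phi$, the determinant of $\hat A$ is a polynomial in the entries of $H$. It is nonzero at $H_0$, hence nonzero for Lebesgue-almost every $H$. The theorem follows, because the Gaussian matrix is independent of the trajectory and there are only countably many $n$.
\end{proof}

\section{Proof of Theorem 5}\label{app:app}

\begin{proof}
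Write $\Pi_\F V=\Phi\alpha$ and $t=(4/d)\log(2/\delta)$. By Lemma~\ref{lem:basic} and the triangle inequality, it suffices to find, with probability at least $1-\delta$, an element of $\G$ within $\mu$-distance $\sqrt t\,m(\Phi\alpha)$ of $\Phi\alpha$. If $t\ge1$ or $\alpha=0$, the zero function will do. Otherwise, by homogeneity, assume $|\alpha|=\max_x|\phi(x)|=1$.

\medskip
\noindent\emph{\textbf{Step 1:} Choose the element of $\G$.}

We rescale the choice $\Psi H\alpha$ of \cite{MM}. The Gaussian vector $y=H\alpha$ is independent of $H_\perp=H(\Id-\alpha\alpha^T)$. Hence $\zeta=\sqrt d\,H_\perp^Ty/|y|$ has law $\mathcal N(0,\Id-\alpha\alpha^T)$ and is independent of $U=d|y|^2\sim\chi^2_d$. Since $H^Ty=|y|^2\alpha+H_\perp^Ty$, the space $\G$ contains
\[
\Psi y/|y|^2=\Phi\alpha+\Phi\zeta/\sqrt U .
\]

\noindent\emph{\textbf{Step 2:} Bound its distance from $\Phi\alpha$.}

Each $\phi(x)^T\zeta$ is a centered Gaussian of variance at most $1$. Jensen's inequality over $x\sim\mu$ gives $\E\exp(\frac38\|\Phi\zeta\|_\mu^2)\le(1-\frac34)^{-1/2}=2$. By Markov's inequality and independence,
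\[
\PP\{\|\Phi\zeta\|_\mu^2>tU\}\le2\,\E e^{-3tU/8}=2(1+3t/4)^{-d/2}\le2e^{-td/4}=\delta,
\]
where we used $\log(1+3t/4)\ge t/2$ for $0\le t\le1$.
\end{proof}

\section{Proof of Remark 1}\label{app:first}

Suppose only that $\varepsilon_{n'}\le1$ for some $n'\ge2$. We show that Theorems~\ref{thm:inv} and~\ref{thm:est}, and hence Corollary~\ref{cor:total}, remain true with $n\ge n'$ in place of $\varepsilon_n\le1$. We use the maximal ergodic inequality: a stationary sequence $W_i\ge0$ satisfies $\PP\{\sup_k\frac1k\sum_{i\le k}W_i>a\}\le\E W_1/a$ for every $a>0$.

\begin{proof}
The condition $\varepsilon_n\le1$ served only to ensure $|A-\hat A|\le c/2$. For the pair $(\psi,0)$, keep $\tau$ fixed at its value for $n'$. This freezes the factor $\max\{\Lambda/\beta_1,1\}^{1/\kappa}$ in \eqref{eq:tau}. The remaining factor $\xi(n,d,\delta/4)^2\Lambda/N$ of $\varepsilon_n^2$ is decreasing: the slope of its logarithm against $\log N$ is at most $1/\ell+3/\Lambda-1$, and $\ell>2$, $\Lambda>6$. So for $n\ge n'$, \eqref{eq:tail} holds for this pair with $\varepsilon_n$ replaced by $1$.

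Next, $|\Delta-\Delta^*|\le\frac1N\sum_{i\le N}W_i$, where $W_i=|Y(X_i)-Y(X_i^*)|$. By the construction in Fact~\ref{f:couple}, this sequence vanishes for $i\le\tau$ and is stationary afterwards. Fact~\ref{f:lev} with $p=1$ and \eqref{eq:contr} give $\E|\psi(x)g(x)^T|\le2dL^2/\nu_F$, so $\E W_i\le4\beta(\tau)dL^2/\nu_F$.

From $\varepsilon_{n'}^2\le1$, $I(n'-1,\delta/2)\ge192$ and $dL^2/((1-\gamma)\nu_F)\ge1$, we get $4dL^2/\nu_F\le c(n'-1)/768$. Hence $\E W_i\le c\,\delta_{n'}/768$. By the maximal inequality, $|\Delta-\Delta^*|\le0.002\,c$ for all $n$, outside an event of probability at most $\delta_{n'}\le\delta/16$. Together with $|\Delta^*|\le0.498\,c$, this gives $|A-\hat A|\le c/2$. The second pair is treated as before, and the total failure probability is at most $\delta/3+\delta/16<\delta/2$. The same argument applies with $H_0$ in place of $H$.
\end{proof}

\end{document}
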